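\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ol}{\overline}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dd}{\mathsf{d}}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}

\title{Small discretizations of non-parametric shape-constrained regression problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small{\noindent
We determine how many points a discretization needs in order to certify the optimal value of a non-parametric shape-constrained regression problem. The models are functions on $\R^d$ with $R$-Lipschitz gradient, the fit is measured in the maximum norm, and a constant factor in $R$ may be lost. If the gradient is confined to a compact convex set, with or without an additional convexity constraint, then for every $\eps>0$ some $O(\delta^{-1/2-\eps})$ data points suffice for precision $\delta$, however many there are in total. The constants depend on $d$ and $\eps$, but the exponent does not depend on $d$. The exponent $1/2$ is optimal for convex models if $d \ge 2$, and for models that are monotone in at least two variables if $d\ge 3$. In the remaining cases of coordinatewise monotonicity, with no further constraint on the gradient, boundedly many points suffice even for $\delta=0$. This decides the finiteness principle for monotone $C^{1,1}$ interpolation in all dimensions and disproves it for convex $C^{1,1}$ interpolation in dimensions $d\ge 2$.
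}
\end{abstract}

\section{Introduction}

Shape-constrained regression asks for the best fit to given data among all sufficiently smooth models that are, say, monotone or convex. Since the shape has to be right at every point, this is a convex semi-infinite optimization problem. Schmid and Poursanidis~\cite{ScPo21} solve such problems to any precision $\delta$ by adaptive discretization, for parametric and non-parametric models alike. Their algorithms discard points in order to keep the discretizations small, which raises the question of how small a discretization can be at all. For a problem with $n$ variables, Helly's theorem shows that $n+1$ constraints determine the optimal value~\cite{Bo81, HeKo93}. For non-parametric models on $\R^d$ this says nothing, and a mesh argument on a bounded domain gives only $O(\delta^{-d})$ points.
\smallskip

We study this question for models with Lipschitz continuous gradient. Let $(u_i,t_i) \in \R^d \times \R$ be data indexed by a finite set $E$, let $K \subset \R^d$ be non-empty, closed and convex, and let $V_R$ be one of the two model classes
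\begin{equation} \label{eq:classes}
\begin{aligned}
V_R(K) &:= \{ v \in C^1(\R^d,\R): \Lip(\nabla v) \le R \text{ and } \nabla v(u) \in K \text{ for all } u \in \R^d\},\\
V_R^{\mathrm{cvx}}(K) &:= \{ v \in V_R(K): v \text{ is convex}\}.
\end{aligned}
\end{equation}
The set $K$ can express monotonicity, slope bounds, or the dominance of one input over another. In particular, $K = \R^d_q := [0,\infty)^q \times \R^{d-q}$ means monotonicity in the first $q$ variables. For $S \subset E$ we write
\begin{align} \label{eq:val}
\val_R(S) := \inf_{v \in V_R} \max_{i \in S} |v(u_i)-t_i|,
\end{align}
so that $\val_R(E)$ is the optimal value of the regression problem and every $\val_R(S)$ is a lower bound for it.
\smallskip

Our main result (Theorem~\ref{thm:main}) removes the dimension from the exponent, at the price of a constant factor in $R$. If $K$ is compact, then for all $\delta, \eps > 0$ there is a set $S \subset E$ with
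\begin{align} \label{eq:main}
\val_{CR}(E) - \delta \le \val_R(S) \le \val_R(E)
\qquad \text{and} \qquad
|S| \le C \Big( 1 + \frac{(\diam K)^2}{R\delta} \Big)^{1/2+\eps},
\end{align}
where $C$ depends only on $d$ and $\eps$. The shape constraint is not relaxed in~\eqref{eq:main}. For the class $V_R(K)$ and data points in a fixed ball, the semi-infinite constraint $\nabla v(u) \in K$ can then be discretized as well, with $O(\delta^{-2-2\eps})$ points (Corollary~\ref{cor:constraint-points}).
\smallskip

Two further results show that this is the right order of magnitude and identify the exceptions among the monotonicity constraints. For convex models with $d \ge 2$, and for models that are monotone in at least two of $d \ge 3$ variables, the order $\delta^{-1/2}$ is necessary for every constant factor $C$ (Theorem~\ref{thm:lower}). For $V_R(\R^d_q)$ with $q = 1$ or $q=d=2$, on the other hand, the first relation in~\eqref{eq:main} holds with $\delta = 0$ and with $C$ and $|S|$ bounded in terms of $d$ (Theorem~\ref{thm:bounded}).
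\smallskip

In semi-infinite optimization, the known quantitative results are of a different kind. They bound the error in terms of the fineness of a mesh or covering~\cite{St01, AuSz22}, or they count cutting planes for strongly convex objectives~\cite{OuCe25}. The closest earlier work comes from Whitney's extension problem, where a statement with bounded $|S|$ and a constant factor in the norm is called a finiteness principle. Without shape constraints, such principles are due to Shvartsman for $C^{1,1}$ (see~\cite{BrSh01}) and to Fefferman~\cite{Fe05} for all orders of smoothness. Constraints on the values of $v$ are treated in~\cite{FeIsLu16, FeIsLu17}. Drake~\cite{Dr24} proved finiteness principles for convex $C^{1,1}$ functions of one variable, and for strongly convex ones of several variables with a loss depending on the modulus of convexity. Theorem~\ref{thm:lower} shows that strong convexity cannot be omitted there. We know of no earlier finiteness principle for multivariate monotone $C^{1,1}$ functions and of no earlier bound of the type~\eqref{eq:main}.
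\smallskip

Our proofs reduce the regression problem to a core problem, in which gradients $\xi_i$ have to be selected from convex sets such that $|\xi_i-\xi_j| \le M \rho_{ij}(\xi_i)$. If the tolerances $\rho_{ij}$ were the distances of a metric, this would be the Lipschitz selection problem solved by Fefferman and Shvartsman~\cite{FeSh18}. Here, however, they depend on the unknowns and need not satisfy any triangle inequality. To prove~\eqref{eq:main}, we freeze the tolerances at a fixed point and show, scale by scale, that few indices suffice to enforce the frozen tolerances along a path. To prove Theorem~\ref{thm:bounded}, we show that paths can be shortened and then use induction on the dimension. The refined sets $\Gamma_m(i)$, the outline of this induction, and its conclusion by means of Steiner points are taken from~\cite{FeIsLu16, FeSh18}.
\smallskip

Our setting differs from the non-parametric example in~\cite{ScPo21} in that we use the maximum error, impose the shape on all of $\R^d$, and treat only $C^{1,1}$ models. Also, our results assert the existence of small discretizations that certify the optimal value. A model that fits all the data still has to be computed from all the data, for instance by Proposition~\ref{prop:pairs}. We do not know whether the $\eps$ in~\eqref{eq:main} can be removed.
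\smallskip

Throughout, $|\cdot|$ is the Euclidean norm or the cardinality, $[y]_c$ is the $c$th coordinate of $y \in \R^d$, $e_c$ is the $c$th unit vector, and $\sigma_K(y) := \sup_{p\in K} \scp{p}{y}$. We write $A \lesssim B$ if $A \le CB$ with a constant $C$ that depends only on $d$, unless stated otherwise.

\section{Some preliminaries}

It is convenient to replace the responses $t_i$ by real bounds $\alpha_i \le \beta_i$. We say that $v$ \emph{fits} $S \subset E$ if $\alpha_i \le v(u_i) \le \beta_i$ for all $i \in S$, and that $v$ \emph{fits $S$ up to $\delta$} if this holds with the bounds $\alpha_i - \delta$ and $\beta_i+\delta$. We set
\begin{align*}
\ell_{ij}(p) := \beta_i - \alpha_j + \scp{p}{u_j-u_i} \qquad (i,j \in E \text{ and } p \in \R^d).
\end{align*}
The first result expresses the existence of a fit in terms of gradients alone. It is only a tool, and it adapts the known interpolation conditions and extension formulas from~\cite{We73, TaHeGl17, AzLeMu18} and Ilmanen's insertion lemma~\cite{Be10}.

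\begin{prop} \label{prop:pairs}
A non-empty set $S \subset E$ is fitted by some $v \in V_R(K)$ if and only if there is a $\xi \in K^S$ such that, for all $i,j \in S$,
\begin{align} \label{eq:pairs}
|p-\xi_i|^2 + |p-\xi_j|^2 \le 2R \, \ell_{ij}(p) \qquad \text{for some } p \in K.
\end{align}
The same is true for $V_R^{\mathrm{cvx}}(K)$ if $p = \xi_j$ is required in~\eqref{eq:pairs}.
\end{prop}

\begin{proof}
As a first step, we prove necessity for $V_R(K)$. Set
\begin{align*}
\Phi_{ij}(\xi) &:= \max_{p \in K} \Big( \ell_{ij}(p) - \frac{|p-\xi_i|^2 + |p-\xi_j|^2}{2R} \Big),\\
\Psi_{ij}(\xi;a,b) &:= \beta_i - \alpha_j + \scp{\xi_i}{a} + \scp{\xi_j}{b} + \frac{R}{2}(|a|^2+|b|^2) + \sigma_K(u_j-u_i-a-b).
\end{align*}
Completing squares gives $\Phi_{ij} \le \Psi_{ij}$. Let $p$ be the maximizer in $\Phi_{ij}(\xi)$. For $a = (p-\xi_i)/R$ and $b = (p-\xi_j)/R$, the vector $u_j-u_i-a-b$ is normal to $K$ at $p$, and so equality holds. Thus
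\begin{align} \label{eq:duality}
\Phi_{ij}(\xi) = \min_{a,b} \Psi_{ij}(\xi;a,b).
\end{align}
If $v \in V_R(K)$ fits $S$ and $\xi_i := \nabla v(u_i)$, then for all $a,b \in \R^d$
\begin{equation} \label{eq:three}
\begin{gathered}
\alpha_j \le v(u_j-b) + \scp{\xi_j}{b} + R|b|^2/2, \qquad
v(u_i+a) \le \beta_i + \scp{\xi_i}{a} + R|a|^2/2,\\
v(u_j-b) \le v(u_i+a) + \sigma_K(u_j-u_i-a-b).
\end{gathered}
\end{equation}
Adding these inequalities, we get $\Psi_{ij}(\xi;a,b) \ge 0$. So $\Phi_{ij}(\xi) \ge 0$, which is~\eqref{eq:pairs}.
\smallskip

As a second step, we prove sufficiency for $V_R(K)$. The functions
\begin{align*}
v_i^+(u) &:= \beta_i + \max_{p\in K} \big( \scp{p}{u-u_i} - |p-\xi_i|^2/(2R) \big),\\
v_j^-(u) &:= \alpha_j + \min_{p\in K} \big( \scp{p}{u-u_j} + |p-\xi_j|^2/(2R) \big)
\end{align*}
belong to $V_R(K)$ and satisfy $v_i^+(u_i) = \beta_i$ and $v_j^-(u_j) = \alpha_j$. By~\eqref{eq:pairs}, $v_j^- \le v^+ := \min_{i\in S} v_i^+$. Let $v$ be the largest function below $v^+$ for which $v + R|\cdot|^2/2$ is convex. Then $v \ge v_j^-$ for all $j \in S$, so $v$ fits $S$. For every $y \in \R^d$, the functions
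\begin{align*}
\big( v(\cdot+y) + v(\cdot-y) - R|y|^2 \big)/2
\qquad \text{and} \qquad
v(\cdot+y) - \sigma_K(y) \quad (\text{if } \sigma_K(y) < \infty)
\end{align*}
compete in the definition of $v$ and hence lie below $v$. The first of these facts shows that $v - R|\cdot|^2/2$ is concave, so that $v$ is differentiable with $\Lip(\nabla v) \le R$. The second shows that $\nabla v$ takes its values in $K$.
\smallskip

As a third step, we treat $V_R^{\mathrm{cvx}}(K)$. Necessity follows from the standard inequality
\begin{align} \label{eq:smooth-convex}
v(u) \ge v(u') + \scp{\nabla v(u')}{u-u'} + |\nabla v(u) - \nabla v(u')|^2/(2R).
\end{align}
For sufficiency, let $v(u) := \max_{p \in K} \min_{i\in S} ( \beta_i + \scp{p}{u-u_i} - |p-\xi_i|^2/(2R) )$. As the conjugate of a $1/R$-strongly convex function with domain $K$, it belongs to $V_R^{\mathrm{cvx}}(K)$. Clearly $v(u_i) \le \beta_i$, and the choice $p = \xi_j$ gives $v(u_j) \ge \alpha_j$.
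\end{proof}

Up to a constant factor, \eqref{eq:pairs} is a bound on $|\xi_i-\xi_j|$. To state this, we define concave continuous functions on $\R^d$ by
\begin{align} \label{eq:D}
D_{ij}(\zeta) := \max_{p\in K} \big( \ell_{ij}(p) - |p-\zeta|^2/4 \big) \quad \text{for } V_R(K),
\qquad
D_{ij}(\zeta) := \ell_{ji}(\zeta) \quad \text{for } V_R^{\mathrm{cvx}}(K).
\end{align}

\begin{lm} \label{lm:tolerances}
Let $\xi \in K^S$.
\begin{itemize}
\item[(i)] If $\xi$ satisfies the conditions of Proposition~\ref{prop:pairs} with $R=1$, then $|\xi_i-\xi_j|^2 \le 6 D_{ij}(\xi_i)$ for all $i,j \in S$. For the class $V_R(K)$, also $|\xi_i-\xi_j|^2 \le 6 D_{ij}(\xi_j)$.
\item[(ii)] If $R \ge 6$, $\delta \ge 0$ and $|\xi_i-\xi_j|^2 \le R (D_{ij}(\xi_i) + 2\delta)$ for all $i \ne j$ in $S$, then some $v \in V_R$ fits $S$ up to $\delta$.
\end{itemize}
\end{lm}

\begin{proof}
For convex models both claims are immediate from Proposition~\ref{prop:pairs}. For $V_R(K)$, claim~(i) follows from $|p-\xi_i|^2/2 + |p-\xi_j|^2 \ge |\xi_i-\xi_j|^2/3$ and the same inequality with $i$ and $j$ interchanged. In~(ii), the maximizer $p$ in $D_{ij}(\xi_i)$ satisfies
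\begin{align*}
2R(\ell_{ij}(p) + 2\delta) \ge 2|\xi_i-\xi_j|^2 + 3|p-\xi_i|^2 \ge |p-\xi_i|^2 + |p-\xi_j|^2,
\end{align*}
which is~\eqref{eq:pairs} for the widened bounds. For $i=j$, \eqref{eq:pairs} holds with $p = \xi_i$.
\end{proof}

We continue with a consequence of Helly's theorem. Suppose that compact convex sets $\mathcal{G}(S) \subset (\R^d)^S$ are given for all $S \subset E$ and that restriction maps $\mathcal{G}(S')$ into $\mathcal{G}(S)$ whenever $S \subset S'$. For $m \ge 1$, define the compact convex sets
\begin{align} \label{eq:Gamma}
\Gamma(i,S) := \{\xi_i: \xi \in \mathcal{G}(S)\}
\qquad \text{and} \qquad
\Gamma_m(i) := \bigcap_{S \ni i, \, |S| \le m} \Gamma(i,S).
\end{align}

\begin{lm} \label{lm:helly}
Let $S \subset E$, let $m_j \ge 1$ for $j \in S$, and let $m \ge (d+1) \sum_{j\in S} m_j$. If $\mathcal{G}(S') \ne \emptyset$ whenever $|S'| \le m$, then there is a $\xi \in \mathcal{G}(S)$ with $\xi_j \in \Gamma_{m_j}(j)$ for all $j \in S$. Likewise, if $i \in S$ and $\zeta \in \Gamma_m(i)$, then there is such a $\xi$ with $\xi_i = \zeta$.
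\end{lm}

\begin{proof}
Assume that the requirements on $\xi$ are inconsistent, and fix $j \in S$. Apply Helly's theorem in $\R^d$ to the sets $\Gamma(j,S')$ with $|S'| \le m_j$ and the $j$th projection of the set defined by the other requirements. It shows that the requirements stay inconsistent when $\xi_j \in \Gamma_{m_j}(j)$ is replaced by at most $d+1$ conditions $\xi_j \in \Gamma(j,S')$. Do this for one $j$ after the other. The union $S''$ of $S$ and the chosen sets $S'$ has at most $m$ elements. So $\mathcal{G}(S'')$ has an element, with $i$th component $\zeta$ in the second case, and its restriction to $S$ meets all the new requirements. This is a contradiction.
\end{proof}

Finally, we recall the finiteness theorem for Lipschitz selections in the form we need.

\begin{thm}[Fefferman and Shvartsman~\cite{FeSh18}] \label{thm:FS}
There is a constant $C_0 = C_0(d) \ge 1$ with the following property. Let a non-empty compact convex set $K_i \subset \R^d$ be given for every point $i$ of a finite metric space. If every subset with at most $2^d$ points carries an $X$-Lipschitz map $i \mapsto \gamma_i \in K_i$, then the whole space carries a $C_0X$-Lipschitz map of this kind.
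\end{thm}

\section{Small discretizations of the core problem}

In this section, we study selection problems whose tolerances depend on the unknowns. No relation between the tolerances of different pairs is assumed.

\subsection{Core problem}

\begin{cond} \label{cond:core}
$K_i \subset \R^d$ is a non-empty compact convex set for every $i \in E$. For all $i \ne j$, the function $\rho_{ij}: K_i \to [0,\infty)$ is continuous and $\rho_{ij}^2$ is concave.
\end{cond}

By an \emph{$M$-selection} on $S \subset E$ we mean a $\xi \in \prod_{i\in S} K_i$ with
\begin{align} \label{eq:selection}
|\xi_i - \xi_j| \le M \rho_{ij}(\xi_i) \qquad (i,j \in S \text{ and } i \ne j).
\end{align}
Since $\rho_{ij}$ is concave too, the $M$-selections on $S$ form a compact convex set, and Lemma~\ref{lm:helly} applies to these sets.

\subsection{Solvability from small subproblems}

\begin{thm} \label{thm:core}
For every $\eps > 0$ there is a constant $C = C(d,\eps)$ with the following property. Suppose that Condition~\ref{cond:core} holds, that $\bigcup_{i} K_i$ has diameter at most $1$, and that all $\rho_{ij}$ take values in $[h,1]$ for some $h \in (0,1]$. If every $S \subset E$ with $|S| \le C h^{-1-\eps}$ has a $1$-selection, then $E$ has a $C$-selection.
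\end{thm}

\begin{proof}
Let $M \ge 0$ be the least number for which $E$ has an $M$-selection $\xi^*$. It exists by compactness, because every element of $\prod_i K_i$ is a $1/h$-selection. Let $B \ge 3$ be sufficiently large in terms of $d$ and $\eps$. We assume $M \ge B^5$ and derive a contradiction. The sets $\Gamma_m(i)$ refer to $1$-selections, and the constants $C_1, C_2$ below depend only on $d$.
\smallskip

As a first step, we freeze the tolerances. Consider the arrays $\ol{\rho} = (\ol{\rho}_{ij})_{i\ne j}$ with $\rho_{ij}(\xi_i^*) \le \ol{\rho}_{ij} \le 1$, and set
\begin{align*}
T(\ol{\rho})_{ij} := \max \Big\{ \rho_{ij}(\gamma_i): \gamma \in \prod_{k\in E} K_k \text{ and } |\gamma_k-\gamma_l| \le 2M \ol{\rho}_{kl} \text{ for all } k \ne l \Big\}.
\end{align*}
Since $\gamma = \xi^*$ is admissible, $T$ is a monotone self-map of a complete lattice. By Tarski's theorem it has a fixed point $\ol{\rho}$. Give the edge $\{i,j\}$ the length $\min\{\ol{\rho}_{ij},\ol{\rho}_{ji}\} \in [h,1]$. Let $\dd$ be the resulting shortest-path metric on $E$, with closed balls $E(i,w)$. We call $\gamma \in \prod_{i\in S} K_i$ an \emph{$X$-field} on $S$ if it is $X$-Lipschitz for $\dd$. Thus $\xi^*$ is an $M$-field, and $\ol{\rho}_{ij}$ is the maximum of $\rho_{ij}(\gamma_i)$ over the $2M$-fields on $E$. If $\gamma$ is an $X$-field on $E$ with $X \ge M$, then $(1-M/X)\xi^* + (M/X)\gamma$ is a $2M$-field. So, by concavity,
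\begin{align} \label{eq:frozen}
\rho_{ij}(\gamma_i) \le (X/M) \, \ol{\rho}_{ij} \qquad (i \ne j).
\end{align}

As a second step, we show that there is no $MB^{-3}$-field on $E$. Let $N := d2^d+1$. Any $N$ of the convex conditions $\rho_{ij}(\gamma_i) \ge \ol{\rho}_{ij}/N$ are satisfied by a common $2M$-field, namely by the average of $N$ maximizing fields. By Helly's theorem in dimension $d2^d$, every set $S$ of at most $2^d$ indices therefore carries a $2M$-field that satisfies all these conditions with $i \in S$. We intersect the sets $K_i$ with these conditions and apply Theorem~\ref{thm:FS}. This yields a $2C_0M$-field $\gamma^+$ on $E$ with $\rho_{ij}(\gamma_i^+) \ge \ol{\rho}_{ij}/N$ for all $i \ne j$. If $\gamma^-$ were an $MB^{-3}$-field on $E$, then $\gamma := (1-B^{-3})\gamma^- + B^{-3}\gamma^+$ would satisfy
\begin{align*}
|\gamma_i-\gamma_j| \le (1+2C_0) M B^{-3} \, \ol{\rho}_{ij}
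\qquad \text{and} \qquad
\rho_{ij}(\gamma_i) \ge B^{-3/2} \, \ol{\rho}_{ij}/N,
\end{align*}
the latter by the concavity of $\rho_{ij}^2$. For large $B$, this contradicts the minimality of $M$.
\smallskip

As a third step, we glue fields across the scales $w_\nu := B^\nu h/4$. Let $0 \le r \le s$, $i \in E$ and $\zeta \in \R^d$. Let $\gamma^s$ be a $Z$-field on $E$, let $\gamma^\nu$ be a $Z$-field on $E(i,w_\nu)$ for $r \le \nu < s$, and suppose that $|\gamma_i^\nu - \zeta| \le Zw_\nu$ for $r \le \nu \le s$. We claim that there is a $5BZ$-field $\gamma$ on $E$ with $\gamma_i = \gamma_i^r$. Set $\theta_{r-1} := 0$, $\theta_s := 1$ and
\begin{align*}
\theta_\nu(j) := \min\{1, (2-2\dd(i,j)/w_\nu)_+\} \quad (r \le \nu < s),
\qquad
\gamma := \sum_{\nu=r}^s (\theta_\nu - \theta_{\nu-1}) \gamma^\nu.
\end{align*}
Here and below, terms with coefficient zero are omitted. Every $\gamma_j$ is a convex combination of points of $K_j$. If $\dd(i,j) \le \dd(i,k)$, then
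\begin{align*}
\gamma_j - \gamma_k = \sum_{\nu=r}^s (\theta_\nu - \theta_{\nu-1})(k) \, (\gamma_j^\nu - \gamma_k^\nu) + \sum_{\nu=r}^{s-1} (\theta_\nu(j) - \theta_\nu(k)) (\gamma_j^\nu - \gamma_j^{\nu+1}).
\end{align*}
The first sum has norm at most $Z\dd(j,k)$. In the second, $|\gamma_j^\nu - \gamma_j^{\nu+1}| \le (3+B)Zw_\nu \le 2BZw_\nu$. Moreover, $\sum_\nu w_\nu |\theta_\nu(j) - \theta_\nu(k)| \le 2\dd(j,k)$, because the intervals $[w_\nu/2,w_\nu]$ are disjoint. The claim follows.
\smallskip

As a fourth step, we set $m_s := (C_1B)^s$ with a suitable $C_1 \ge 2$ and prove the following statement by induction on $s \in \N_0$.
\begin{itemize}
\item[(A$_s$)] Let $X \ge M$, let $\gamma$ be an $X$-field on $E$, and let $\zeta \in \Gamma_{m_s}(i)$ satisfy $|\zeta - \gamma_i| \le Xw_s$. Then there is an $XB^{-3}$-field on $E(i,2w_s)$ with value $\zeta$ at $i$.
\end{itemize}
For $s=0$ this is trivial, as $E(i,2w_0) = \{i\}$. So let $s \ge 1$, and let $S \subset E(i,2w_s)$ consist of $i$ and at most $2^d$ other indices. By Theorem~\ref{thm:FS}, with $K_i$ replaced by $\{\zeta\}$, it suffices to find an $XB^{-3}/C_0$-field on $S$ with value $\zeta$ at $i$. We may assume $|S| \ge 2$.

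Choose a walk $i = j_0, j_1, \dots, j_n$ of length $\lesssim w_s$ which contains a shortest path between any two elements of $S$. Let $\tau_l$ be its length up to position $l$. For $0 \le r < s$, call $l$ an \emph{$r$-mark} if it is the first position with its value of $\lfloor \tau_l/w_r \rfloor$. There are $\lesssim B^{s-r}$ such marks, and every position is a $0$-mark. Since
\begin{align*}
\sum_{r<s} B^{s-r} m_r \le 2 m_s/C_1,
\end{align*}
Lemma~\ref{lm:helly} applies if $C_1$ is large enough. It yields a $1$-selection $\xi$ on $\{j_0,\dots,j_n\}$ with $\xi_i = \zeta$ and with $\xi_{j_l} \in \Gamma_{m_r}(j_l)$ for every $r<s$ and every $r$-mark $l$. Set
\begin{align*}
Z_0 := \max_{l<n} \frac{|\xi_{j_{l+1}} - \xi_{j_l}|}{\tau_{l+1}-\tau_l}
\qquad \text{and} \qquad
Z := \max\{Z_0,X\}.
\end{align*}
Then $|\gamma_{j_l} - \xi_{j_l}| \le Xw_s + 2Z\tau_l \le C_2Zw_s$ for all $l$, where $C_2 \ge 2$. Put $X' := 5C_2BZ \ge M$.

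We show by downward induction on $r = s-1, \dots, 0$ that every $r$-mark $l$ has a $Z$-field on $E(j_l,2w_r)$ with value $\xi_{j_l}$ at $j_l$. Suppose this is known for all $\nu$ with $r < \nu < s$, and let $l$ be any position. For each such $\nu$, the last $\nu$-mark $l' \le l$ satisfies $\tau_l - \tau_{l'} < w_\nu$. Its field is thus defined on $E(j_l,w_\nu)$ and differs from $\xi$ at $j_l$ by at most $2Zw_\nu$. We glue these fields and $\gamma$ by the third step, with $C_2Z$ in place of $Z$. This gives an $X'$-field $\gamma'$ on $E$ with
\begin{align*}
|\gamma'_{j_l} - \xi_{j_l}| \le C_2Zw_{r+1} \le X'w_r.
\end{align*}
If $l$ is an $r$-mark, then (A$_r$) provides the required field, because $X'B^{-3} \le Z$. This completes the downward induction.

Now glue once more, using all scales $\nu \ge 0$. Since every position $l$ is a $0$-mark, we obtain an $X'$-field on $E$ whose value at $j_l$ is exactly $\xi_{j_l}$. By~\eqref{eq:frozen}, $\rho_{j_lj}(\xi_{j_l}) \le (X'/M) \ol{\rho}_{j_lj}$ for all $l$ and all $j \ne j_l$. We use this at both ends of every edge of the walk. As $\xi$ is a $1$-selection, we find
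\begin{align*}
Z_0 \le X'/M \le 5C_2B^{-4} Z \le ZB^{-3}/C_0.
\end{align*}
In particular $Z_0 < Z$, so that $Z = X$. By the choice of the walk, $\xi$ is a $Z_0$-field on $S$. This proves (A$_s$).
\smallskip

As a last step, let $s$ be minimal with $w_s \ge 1$. Then $B^s \le 4B/h$, and hence $m_s \le (4B/h)^{1+\eps}$ provided that $B^\eps \ge C_1$. If $C \ge (d+1)(4B)^{1+\eps}$, then $\Gamma_{m_s}(i) \ne \emptyset$ by Lemma~\ref{lm:helly}. So (A$_s$) applies with $\gamma = \xi^*$ and $X = M$, and it gives an $MB^{-3}$-field on $E(i,2w_s) = E$. This contradicts the second step. Therefore $M < B^5$, which proves the theorem.
\end{proof}

\section{Small discretizations under general shape constraints}

We now apply Theorem~\ref{thm:core} to the regression problem. An error $\delta$ in the values adds a term of order $\delta$ to every squared tolerance, which explains the exponent $1/2$.

\begin{thm} \label{thm:main}
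For every $\eps > 0$ there is a constant $C = C(d,\eps)$ with the following property. Let $K \subset \R^d$ be non-empty, compact and convex, let $V_R$ be either of the classes~\eqref{eq:classes}, let $R, \delta > 0$, and set
\begin{align*}
k := C \Big( 1 + \frac{(\diam K)^2}{R\delta} \Big)^{1/2+\eps}.
\end{align*}
If every $S \subset E$ with $|S| \le k$ is fitted by some function in $V_R$, then some function in $V_{CR}$ fits $E$ up to $\delta$. In particular, for arbitrary data $(u_i,t_i)_{i\in E}$ there is a set $S$ satisfying~\eqref{eq:main}.
\end{thm}

\begin{proof}
Let $G := \max\{\diam K, \sqrt{R\delta}\}$ and replace each model $v$ by $u \mapsto (R/G^2) \, v(Gu/R)$. After this scaling we have $R = 1$, $\diam K \le 1$, $\delta \le 1$ and $k \ge C\delta^{-1/2-\eps}$.

Let $\mathcal{G}(S)$ consist of the $\xi \in K^S$ that satisfy the conditions of Proposition~\ref{prop:pairs}. These sets are compact and convex, and they are non-empty for $|S| \le k$. Set $K_i := \Gamma_2(i)$. By Lemma~\ref{lm:helly}, $\mathcal{G}(S)$ meets $\prod_{i\in S} K_i$ whenever $2(d+1)|S| \le k$. By Lemma~\ref{lm:tolerances}(i), we have $D_{ij} \ge 0$ on $K_i$, and these elements of $\mathcal{G}(S)$ are $1$-selections for the tolerances
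\begin{align*}
\rho_{ij} := \min\{1, 6D_{ij} + \delta\}^{1/2}.
\end{align*}
If $C$ is large enough, Theorem~\ref{thm:core} with $h = \sqrt{\delta}$ gives a $C'$-selection on $E$, where $C' = C'(d,\eps) \ge 1$. By Lemma~\ref{lm:tolerances}(ii), some function in $V_{6C'^2}$ fits $E$ up to $\delta$.

To obtain~\eqref{eq:main}, let $S$ maximize $\val_R(S)$ subject to $|S| \le k$. Apply the first assertion to the bounds $t_i \pm e$ and let $e \searrow \val_R(S)$.
\end{proof}

Once few data points remain, the shape constraint is needed only on few line segments. We state this in normalized form.

\begin{cor} \label{cor:constraint-points}
Let $V_R = V_R(K)$ with $\diam K \le 1$, let $|u_i| \le 1$ for all $i \in E$, and let $\delta \in (0,1]$ and $\eps > 0$. Then there are sets $S \subset E$ and $U^* \subset \R^d$ with $|S| \le C\delta^{-1/2-\eps}$ and $|U^*| \le C\delta^{-2-2\eps}$, where $C = C(d,\eps)$, such that the optimal value of
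\begin{align} \label{eq:discretized}
\inf_{v \in V_1(\R^d)} \max_{i\in S} |v(u_i)-t_i| \quad \text{s.t.} \quad \nabla v(u) \in K \quad \text{for all } u \in U^*
\end{align}
lies between $\val_C(E) - \delta$ and $\val_1(E)$.
\end{cor}

\begin{proof}
The upper bound holds for all $S$ and $U^*$. Take $S$ from Theorem~\ref{thm:main} with $\delta/3$ in place of $\delta$. Set $e := \val_1(S) - \delta/3$, which we may assume to be non-negative, and use the bounds $t_i \pm e$. By Proposition~\ref{prop:pairs}, $\min_{i,j\in S} \Phi_{ij}(\xi) < 0$ for all $\xi \in K^S$. The minimum in~\eqref{eq:duality} is attained with $|a|,|b| \le 1$. So two applications of the minimax theorem give a probability vector $(\mu_{ij})$ and vectors $a_{ij}, b_{ij}$ of norm at most $1$ with
\begin{align} \label{eq:certificate}
\sum_{i,j \in S} \mu_{ij} \Psi_{ij}(\xi;a_{ij},b_{ij}) < 0 \qquad (\xi \in K^S).
\end{align}
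Let $U^*$ consist of the $u_i$ with $i \in S$ and of a grid of width at most $\delta/8$ on each segment $[u_i+a_{ij}, u_j-b_{ij}]$. These segments have length at most $4$, so $\lesssim |S|^2/\delta$ points suffice. Let $v$ be feasible for~\eqref{eq:discretized} with objective value $e'$, and set $\xi_i := \nabla v(u_i) \in K$. The last inequality in~\eqref{eq:three} then holds for $a_{ij}, b_{ij}$ up to an error $\delta/2$. Hence $\Psi_{ij}(\xi;a_{ij},b_{ij}) \ge 2(e-e') - \delta/2$. By~\eqref{eq:certificate}, $e' > e - \delta/4 \ge \val_C(E) - \delta$.
\end{proof}

\section{Discretizations of bounded size}

In this section, we treat the class $V_R(\R^d_q)$ with $q = 1$ or $q=d=2$. For $a,b \in E$, define the convex set
\begin{align*}
K_{ab} := \{ \zeta \in K: |p-\zeta|^2 \le 2\ell_{ab}(p) \text{ for some } p \in K\}.
\end{align*}
Note that $D_{ab} \ge 0$ on $K_{ab}$ and that $K_{aa} = K$.

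\begin{cond} \label{cond:monotone}
$K = \R^d_q$ with $q=1$ or $q=d=2$. For every $i \in E$, $K_i$ is a non-empty compact convex subset of $\bigcap_{j\in E} (K_{ij} \cap K_{ji})$. The tolerances are $\rho_{ij} := \min\{D_{ij},D_{ji}\}^{1/2}$ on $K_i \cup K_j$ for $i \ne j$, and $\rho_{ii} := 0$.
\end{cond}

This condition implies Condition~\ref{cond:core}. It is preserved when $E$ is replaced by a subset and the $K_i$ by non-empty compact convex subsets.

\subsection{Shortening of chains}

\begin{lm} \label{lm:link}
Let $K = \R^d_q$, $\zeta \in K_{ab}$, $\rho := D_{ab}(\zeta)^{1/2}$ and $y := u_b-u_a$. Let $p$ be the maximizer in $D_{ab}(\zeta)$.
\begin{itemize}
\item[(i)] $|p-\zeta| \le 3\rho$ and $0 \le \ell_{ab}(p) \le 3\rho^2$, and $D_{ab}(\zeta') \le \rho^2 + 2\rho|\zeta'-\zeta|$ for all $\zeta' \in \R^d$.
\item[(ii)] $[y]_c \le 2\rho$ for all $c$. If $|[y]_c| > 2\rho$, then $c \le q$ and $[p]_c = 0$, so that $[\zeta]_c \le 3\rho$.
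\item[(iii)] If $|[y]_c| > 200\rho$, then $[\zeta']_c \le 26\rho + |\zeta'-\zeta|/5$ for all $\zeta' \in K_{ab}$.
\end{itemize}
\end{lm}

\begin{proof}
Choose $p' \in K$ with $|p'-\zeta|^2 \le 2\ell_{ab}(p')$. By the strong concavity of the function maximized in~\eqref{eq:D},
\begin{align*}
\rho^2 \ge \ell_{ab}(p') - |p'-\zeta|^2/4 + |p-p'|^2/4 \ge (|p'-\zeta|^2 + |p-p'|^2)/4 \ge |p-\zeta|^2/8.
\end{align*}
This gives~(i), since $D_{ab}$ is concave with gradient $(p-\zeta)/2$ at $\zeta$. As $p$ is the projection of $\zeta+2y$ onto $K$, we have either $[p-\zeta]_c = 2[y]_c$, or else $c \le q$, $[p]_c = 0$ and $[y]_c < 0$. This gives~(ii).

In~(iii), write $\Delta := |\zeta'-\zeta|$ and $z := |[y]_c|$. If $\Delta \le 20z$, then $D_{ab}(\zeta') < z^2/4$ by~(i). So~(ii), applied to $\zeta'$, gives $[\zeta']_c \le 3D_{ab}(\zeta')^{1/2}$. This is at most $2z$, and it is also at most $3(\rho^2+2\rho\Delta)^{1/2} \le 26\rho + \Delta/5$. If $\Delta > 20z$, apply the bound $2z$ to the point of the segment $[\zeta,\zeta']$ at distance $20z$ from $\zeta$. Since $[\zeta]_c \ge 0$, this gives $[\zeta']_c \le \Delta/10$.
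\end{proof}

Under Condition~\ref{cond:monotone}, part~(i) implies
\begin{align} \label{eq:sensitivity}
\rho_{ij}(\zeta')^2 \le \rho_{ij}(\zeta)^2 + 2\rho_{ij}(\zeta) |\zeta'-\zeta| \qquad (\zeta,\zeta' \in K_i \cup K_j).
\end{align}
A \emph{state} is a pair $(i,\zeta)$ with $\zeta \in K_i$. The step between two states $(i,\zeta)$ and $(j,\zeta')$ has the length
\begin{align*}
\min\{\rho_{ij}(\zeta),\rho_{ij}(\zeta')\} + |\zeta-\zeta'|,
\end{align*}
which is at least $\rho_{ij}(\zeta)$ by~\eqref{eq:sensitivity}. A \emph{chain} is a finite sequence of states, and its length is the sum of its step lengths. In this section, $\dd$ denotes the infimum of the lengths of the chains between two states. It is a pseudometric with $\dd((i,\zeta),(j,\zeta')) \ge |\zeta-\zeta'|$, and equality holds for $i=j$. The next lemma says that ten indices can do the work of an arbitrary chain.

\begin{lm} \label{lm:shortening}
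Suppose that Condition~\ref{cond:monotone} holds, and consider a chain of length $L$ from $(i,\zeta)$ to $(j,\zeta')$. Then there is a set $W \subset E$ with $i,j \in W$ and $|W| \le 10$ such that, for all $M \ge 1$ and $\eta > 0$, every $M$-selection $\gamma$ on $W$ satisfies
\begin{align} \label{eq:shortening}
\dd((i,\gamma_i),(j,\gamma_j)) \le C(d,M,\eta) \, L + \eta |\gamma_i - \zeta|.
\end{align}
\end{lm}

\begin{proof}
We call a step between different indices a \emph{link}. For a link $l$ that starts at the vector $\zeta_l$, we name its indices $a$ and $b$ such that $\rho_l := \rho_{ab}(\zeta_l)$ equals $D_{ab}(\zeta_l)^{1/2}$. We call $a$ its upper and $b$ its lower end. Then $\sum_l \rho_l \le L$, and the maximizers $p_l$ in $D_{ab}(\zeta_l)$ satisfy $|p_l - \zeta| \le 4L$. The link is \emph{long in direction $c$} if $|[u_b-u_a]_c| > 200\rho_l$. In that case $c \le q$ and $[p_l]_c = 0$. If there is no link, then $i=j$ and nothing has to be shown.
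\smallskip

As a first step, suppose that long links occur in at most one direction $c$. Let $\ol{p}$ be $\zeta$ with the $c$th coordinate replaced by $0$. (If no link is long, let $\ol{p} := \zeta$ and ignore all references to $c$.) Then $|\ol{p}-\zeta| \le 4L$. Attach the number $\beta_a - \scp{\ol{p}}{u_a}$ to every upper end $a$ and the number $\alpha_b - \scp{\ol{p}}{u_b}$ to every lower end $b$. The two numbers of a link differ by
\begin{align*}
|\ell_{ab}(\ol{p})| \le 3\rho_l^2 + |\scp{\ol{p}-p_l}{u_b-u_a}| \lesssim L\rho_l.
\end{align*}
Two consecutive links share an index $k$. If $k$ plays the same role in both, they share a number. Otherwise the links have the form $(a,k)$ and $(k,b)$, and their numbers at $k$ differ by $\beta_k-\alpha_k$. Let $\Lambda$ be the length of the part of the chain spanned by the two links, and let $\zeta'' \in K_a \subset K_{ab}$ be its vector at the end $a$. Choose $p \in K$ with $|p-\zeta''|^2 \le 2\ell_{ab}(p)$. By Lemma~\ref{lm:link}(i),
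\begin{align*}
0 \le \beta_k - \alpha_k = \ell_{ak}(p) + \ell_{kb}(p) - \ell_{ab}(p) \le D_{ak}(\zeta'') + D_{kb}(\zeta'') \lesssim \Lambda^2.
\end{align*}
The lengths $\Lambda$ add up to at most $2L$. Summing along the chain, we thus get $|\ell_{ab}(\ol{p})| \lesssim L^2$ for every upper end $a$ and every lower end $b$, also of different links. Moreover, all coordinates of $u_b-u_a$ other than the $c$th have modulus at most $200L$.

Call such a pair $(a,b)$ \emph{good} if $[u_b-u_a]_c \le 2L$. Since $[p-\ol{p}]_c \ge 0$ for $p \in K$, a good pair satisfies $\scp{p-\ol{p}}{u_b-u_a} \lesssim L|p-\ol{p}|$ on $K$. By~\eqref{eq:D}, it follows that
\begin{align*}
D_{ab}(\omega) \lesssim L^2 + L|\omega-\zeta| \qquad (\omega \in \R^d).
\end{align*}
So, for an $M$-selection $\gamma$ and any $\eta'>0$, the step between $(a,\gamma_a)$ and $(b,\gamma_b)$ has length at most
\begin{align} \label{eq:good}
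C(d,M,\eta') \, L + \eta' \min\{|\gamma_a-\zeta|, |\gamma_b-\zeta|\}.
\end{align}
Let $a^*$ be an upper end with maximal $[u_a]_c$ and $b^*$ a lower end with minimal $[u_b]_c$. By Lemma~\ref{lm:link}(ii), all pairs $(a,b^*)$ and $(a^*,b)$ are good. Any two indices of the chain are therefore joined through $a^*$ and $b^*$ by at most three good pairs. Applying~\eqref{eq:good} at most three times with a small $\eta'$, we obtain~\eqref{eq:shortening} for any two indices of the chain in place of $i,j$, as soon as $W$ contains them and $a^*, b^*$.
\smallskip

As a second step, suppose that long links occur in two directions, so that $q=d=2$. Cut the chain just before the first link with which both directions have occurred. The first step applies to this initial part. For $c=1,2$, it contains an end $j_c$ of a link that is long in direction $c$. Put $i, j_1, j_2$ and the indices $a^*, b^*$ of the initial part (if it has a link) into $W$. Write $\Delta := |\gamma_i-\zeta|$. With constants $C$ depending on $M$, the first step gives $|\gamma_{j_c} - \gamma_i| \le CL + \Delta/10$. Lemma~\ref{lm:link}(iii) then gives
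\begin{align*}
0 \le [\gamma_i]_c \le CL + \frac{\Delta}{10} + \frac{1}{5} \cdot \frac{11\Delta}{10} \le CL + \frac{\Delta}{3} \qquad (c = 1,2).
\end{align*}
Since also $0 \le [\zeta]_c \le 4L$, we conclude that $\Delta \le CL$. The same argument at the other end of the chain adds at most five indices to $W$ and gives $|\gamma_j - \zeta'| \le CL$. The left-hand side of~\eqref{eq:shortening} is at most $\Delta + L + |\gamma_j-\zeta'|$, so we are done.
\end{proof}

\subsection{A finiteness principle}

\begin{prop} \label{prop:induction}
For $n = 0, \dots, d$ there are numbers $k_n = k_n(d)$ with the following property. Suppose that Condition~\ref{cond:monotone} holds, that all $K_i$ lie in one affine subspace of dimension $n$, and that every $S \subset E$ with $|S| \le k_n$ has an $M$-selection, where $M \ge 1$. Then $E$ has a $C$-selection with $C = C(d,M)$.
\end{prop}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial with $k_0 = 1$. In this proof, constants may depend on $d$ and $M$, and the sets $\Gamma_m(i)$ refer to $M$-selections. Set
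\begin{align*}
m_0 := 20(d+1)k_{n-1}, \quad m_1 := 10(d+1)m_0, \quad m_2 := 10(d+1)m_1, \quad k_n := (d+1)m_2.
\end{align*}
By Lemma~\ref{lm:helly}, we can choose points $z_i \in \Gamma_{m_2}(i)$. Define
\begin{align*}
\dd_{ij} := \dd((i,z_i),(j,z_j))
\qquad \text{and} \qquad
r_i := \min_{j\in E} \big( \diam \Gamma_{m_0}(j) + \dd_{ij} \big).
\end{align*}
Then $|r_i-r_j| \le \dd_{ij}$ and $r_i \le \diam \Gamma_{m_0}(i)$.
\smallskip

As a first step, we show that
\begin{gather}
|\zeta - z_i| \lesssim r_i \qquad (\zeta \in \Gamma_{m_1}(i)), \label{eq:small}\\
\dd_{ij} \le C\min\{r_i,r_j\} + C \dd((i,\zeta),(j,\zeta')) + |\zeta-z_i| \qquad (\zeta \in K_i \text{ and } \zeta' \in K_j). \label{eq:near}
\end{gather}
For~\eqref{eq:small}, let $j$ attain the minimum in $r_i$, and take $W$ from Lemma~\ref{lm:shortening} for a chain of length $L$ from $(i,z_i)$ to $(j,z_j)$. By Lemma~\ref{lm:helly}, there is an $M$-selection $\gamma$ on $W$ with $\gamma_i = \zeta$ and $\gamma_j \in \Gamma_{m_0}(j)$. Hence
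\begin{align*}
|\zeta-z_i| \le |\gamma_i-\gamma_j| + r_i + L \le CL + |\zeta-z_i|/2 + r_i,
\end{align*}
and we let $L$ tend to $\dd_{ij} \le r_i$. For~\eqref{eq:near}, take $W$ for a chain from $(i,\zeta)$ to $(j,\zeta')$. There is an $M$-selection on $W$ with $\gamma_i = z_i$ and $\gamma_j \in \Gamma_{m_1}(j)$, and another one with $\gamma_j = z_j$ and $\gamma_i \in \Gamma_{m_1}(i)$. By~\eqref{eq:shortening} with $\eta = 1$ and by~\eqref{eq:small}, they give the bound with $r_j$ and with $r_i$, respectively.
\smallskip

As a second step, we construct local selections. Let $a \in E$ with $r_a > 0$. There is a unit vector $e$ with $z_a + r_ae/2 \in \Gamma_{m_0}(a)$. For a small $\kappa = \kappa(d,M) > 0$, set
\begin{align*}
y_a := z_a + r_ae/4,
\qquad
P_a := \{ i \in E: \dd((a,y_a),(i,\zeta)) < \kappa r_a \text{ for some } \zeta \in K_i\}.
\end{align*}
For $i \in P_a$, \eqref{eq:near} gives $|r_a-r_i| \le \dd_{ai} \le C\min\{r_a,r_i\} + r_a/2$. Therefore
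\begin{align} \label{eq:comparable}
r_a \lesssim r_i \lesssim r_a \qquad \text{and} \qquad |z_a - z_i| \lesssim r_i \qquad (i \in P_a).
\end{align}
Let $S \subset P_a$ with $1 \le |S| \le k_{n-1}$. For each $i \in S$, take $W$ for a chain that shows $i \in P_a$. By Lemma~\ref{lm:helly}, the union of these sets carries $M$-selections $\gamma^\pm$ with $\gamma_a^\pm = y_a \pm r_ae/4$ and with values in the sets $\Gamma_2(i)$. By~\eqref{eq:shortening} with $\eta = 1/6$, we have $|\gamma_i^\pm - \gamma_a^\pm| \le r_a/12$ for $i \in S$ if $\kappa$ is small. So the numbers $h_i^\pm := \pm\scp{\gamma_i^\pm - y_a}{e}$ lie in $[r_a/6, r_a/3]$. Set
\begin{align*}
\vartheta_i := h_i^-/(h_i^+ + h_i^-) \in [1/3,2/3]
\qquad \text{and} \qquad
\gamma_i := \vartheta_i \gamma_i^+ + (1-\vartheta_i)\gamma_i^-.
\end{align*}
Then $\gamma_i$ belongs to $K_i'$, where
\begin{align*}
K_a' := \{y_a\}, \qquad K_i' := \{ \zeta \in \Gamma_2(i): \scp{\zeta-y_a}{e} = 0 \text{ and } |\zeta-y_a| \le r_a \} \quad (i \ne a).
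\end{align*}
We have $r_a|\vartheta_i-\vartheta_j| \lesssim |\gamma_i^+-\gamma_j^+| + |\gamma_i^--\gamma_j^-|$ and $|\gamma_i^+-\gamma_i^-| \le r_a$. Together with the concavity of $\rho_{ij}$, this gives
\begin{align*}
|\gamma_i-\gamma_j| \lesssim \rho_{ij}(\gamma_i^+) + \rho_{ij}(\gamma_i^-) \le 3\rho_{ij}(\gamma_i) \qquad (i,j \in S).
\end{align*}
The sets $K_i'$ with $i \in P_a$ lie in an affine subspace of dimension $n-1$. So the induction hypothesis yields a $C$-selection $\gamma^a$ on $P_a$ with $\gamma_i^a \in K_i'$. By~\eqref{eq:comparable}, $|\gamma_i^a - z_i| \lesssim r_i$.

Define $\theta_a(i) := \big(1 - 2\dd((a,y_a),(i,\gamma_i^a))/(\kappa r_a)\big)_+$ for $i \in P_a$, and $\theta_a(i) := 0$ otherwise. Then $\theta_a(a) = 1$ and
\begin{align} \label{eq:cutoff}
\theta_a(i) - \theta_a(j) \lesssim \rho_{ij}(\gamma_i^a)/r_i \qquad (j \in E \text{ and } \theta_a(i) > 0).
\end{align}
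For $j \in P_a$ this holds because $\gamma^a$ is a $C$-selection. For $j \notin P_a$ we use $\gamma_i^a \in \Gamma_2(i)$. It provides a state with index $j$ within distance $(1+M)\rho_{ij}(\gamma_i^a)$ of $(i,\gamma_i^a)$, and this distance must be at least $\kappa r_a/2$.
\smallskip

As a third step, we combine the local selections into convex sets. If $r_i = 0$, let $H_i := \{z_i\}$. If $r_i > 0$, let
\begin{align*}
H_i := \Big\{ \sum_a \lambda_a \gamma_i^a: \lambda_a \ge 0, \ \sum_a \lambda_a = 1 \text{ and } \sum_a \lambda_a \theta_a(i)^{-2} \le 2 \Big\},
\end{align*}
where $a$ runs over the indices with $r_a > 0$ and $\theta_a(i) > 0$. These sets are non-empty, compact and convex. They lie in $\Gamma_2(i)$ and within distance $Cr_i$ of $z_i$. We claim that
\begin{align} \label{eq:consistent}
\operatorname{dist}(\zeta,H_j) \lesssim \rho := \rho_{ij}(\zeta) \qquad (\zeta \in H_i \text{ and } j \ne i).
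\end{align}
Since $\zeta \in \Gamma_2(i)$, \eqref{eq:near} gives $\dd_{ij} \lesssim r_i + \rho$ and hence $r_j \lesssim r_i + \rho$. So all points of $H_j$, and all the vectors $\gamma_i^a$ and $\gamma_j^a$ that are defined, lie within $C(r_i+\rho)$ of $\zeta$. We may therefore assume that $r_i > 0$ and that $\rho/r_i$ is smaller than a suitable constant.

Write $\zeta = \sum_a \lambda_a\gamma_i^a$ as in the definition of $H_i$, and set $\rho_a := \rho_{ij}(\gamma_i^a)$. By concavity, $\sum_a \lambda_a\rho_a^2 \le \rho^2$. Let $\mu_a := \lambda_a \min\{1,\theta_a(j)/\theta_a(i)\}^2$, with $\mu_a := 0$ for all other indices. By~\eqref{eq:cutoff} and the Cauchy--Schwarz inequality,
\begin{align*}
\tau := \sum_a (\lambda_a-\mu_a) \lesssim \sum_a \frac{\lambda_a \rho_a}{r_i \, \theta_a(i)} \le \frac{\sqrt{2}\rho}{r_i}.
\end{align*}
In particular $\tau < 1$. Thus $j$ lies in some $P_a$, and $r_j > 0$ by~\eqref{eq:comparable}. Let $\lambda'$ be obtained from $(1-\tau)\mu$ by adding $2\tau-\tau^2$ to the entry $a=j$. Then $\lambda'$ is a probability vector supported where $\theta_a(j) > 0$, and
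\begin{align*}
\sum_a \lambda_a' \theta_a(j)^{-2} \le 2(1-\tau) + 2\tau - \tau^2 \le 2.
\end{align*}
Hence $\zeta' := \sum_a \lambda_a'\gamma_j^a$ belongs to $H_j$, and
\begin{align*}
\zeta'-\zeta = \sum_a \mu_a(\gamma_j^a-\gamma_i^a) + \sum_a (\lambda_a'-\mu_a)(\gamma_j^a-\zeta) - \sum_a (\lambda_a-\mu_a)(\gamma_i^a-\zeta).
\end{align*}
This has norm $\lesssim \sum_a \lambda_a\rho_a + \tau r_i \lesssim \rho$, which proves~\eqref{eq:consistent}.
\smallskip

As a last step, let $\xi_i \in H_i$ be the Steiner point~\cite{Schneider} of $H_i$, that is,
\begin{align*}
\xi_i := d \int \sigma_{H_i}(e) \, e \, \mathrm{d}e = \int \nabla\sigma_{H_i}(e) \, \mathrm{d}e
\end{align*}
with the uniform probability measure on the unit sphere. For almost every $e$, the vector $\nabla\sigma_{H_i}(e)$ is the maximizer of $\scp{\cdot}{e}$ on $H_i$. So~\eqref{eq:consistent} gives $\sigma_{H_i}(e) - \sigma_{H_j}(e) \lesssim \rho_{ij}(\nabla\sigma_{H_i}(e))$, and likewise with $i$ and $j$ interchanged. By Jensen's inequality and~\eqref{eq:sensitivity},
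\begin{align*}
|\xi_i-\xi_j| \lesssim \rho_{ij}(\xi_i) + \rho_{ij}(\xi_j) \le 2\rho_{ij}(\xi_i) + \big( 2\rho_{ij}(\xi_i)|\xi_i-\xi_j| \big)^{1/2}.
\end{align*}
Therefore $|\xi_i-\xi_j| \lesssim \rho_{ij}(\xi_i)$, and $\xi$ is the required selection.
\end{proof}

\begin{thm} \label{thm:bounded}
Let $V_R = V_R(\R^d_q)$ with $q=1$ or $q=d=2$, and let $R > 0$. There are constants $k$ and $C$ depending only on $d$ with the following property. If every $S \subset E$ with $|S| \le k$ is fitted by some function in $V_R$, then $E$ is fitted by some function in $V_{CR}$. In particular, for arbitrary data $(u_i,t_i)_{i\in E}$ there is a set $S \subset E$ with $|S| \le k$ and $\val_{CR}(E) \le \val_R(S)$.
\end{thm}

\begin{proof}
By scaling we may assume $R=1$. Set $k := 2(d+1)k_d$. Let $\mathcal{G}(S)$ consist of the solutions $\xi \in K^S$ of~\eqref{eq:pairs} whose components lie in a fixed closed ball. As $E$ is finite, we can take the ball so large that $\mathcal{G}(S) \ne \emptyset$ for $|S| \le k$. The sets $K_i := \Gamma_2(i)$ then satisfy Condition~\ref{cond:monotone}. By Lemmas~\ref{lm:helly} and~\ref{lm:tolerances}(i), every set of at most $k_d$ indices has a $\sqrt{6}$-selection. The first assertion now follows from Proposition~\ref{prop:induction} and Lemma~\ref{lm:tolerances}(ii) with $\delta = 0$. The second follows from the first as in Theorem~\ref{thm:main}.
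\end{proof}

\section{Lower bounds for monotone and convex regression}

It remains to show that the exponent $1/2$ cannot be lowered. The obstruction is a long chain of data which almost fixes a transversal derivative from one end to the other, and which stops doing so when many of its points are removed.

\begin{thm} \label{thm:lower}
Let $C \ge 1$, $\delta > 0$ and $k \in \N$ with $1 \le k \le 10^{-6} C^{-3/2} \delta^{-1/2}$.
\begin{itemize}
\item[(i)] If $d \ge 3$, there are finitely many data such that any $k$ of them are interpolated by a function in $V_1([0,1]^d)$, while no function in $V_C(\R^d_2)$ is within $\delta$ of all of them.
\item[(ii)] If $d \ge 2$, there are finitely many data such that any $k$ of them are interpolated by a function in $V_1^{\mathrm{cvx}}([0,1]^d)$, while no function in $V_C^{\mathrm{cvx}}(\R^d)$ is within $\delta$ of all of them.
\end{itemize}
\end{thm}

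\begin{proof}
Set $n := 4k$, $s := \sqrt{\delta/C}$, $\lambda := \sqrt{ns}$ and $\kappa := 1/40$. By assumption, $\lambda \le 1/(500C)$. If $\Lip(\nabla v) \le C$ and $v$ is within $\delta$ of two data $(u,t)$ and $(u+se_c,t')$, then Taylor's formula gives
\begin{align} \label{eq:ends}
|\partial_c v(u) - (t'-t)/s| \le Cs/2 + 2\delta/s = 5Cs/2.
\end{align}

As a first step, we prove~(i). Consider the staircase $a_0, b_0, a_1, \dots, b_{n-1}, a_n$ with
\begin{align*}
a_l := (l/n)(e_1-e_2) \qquad \text{and} \qquad b_l := a_l + e_1/n = a_{l+1} + e_2/n.
\end{align*}
We prescribe the value $0$ at these points and at $a_0 + se_3$, and the value $\kappa s$ at $a_n + se_3$. Suppose that $v \in V_C(\R^d_2)$ is within $\delta$ of these data. Apply~\eqref{eq:pairs} to the gradients of $v$, with $u_i = b_l$ and $u_j \in \{a_l,a_{l+1}\}$. Since $\ell_{ij} \le 2\delta$ on $\R^d_2$, the two gradients differ by at most $\sqrt{8C\delta} \le 3Cs$. With~\eqref{eq:ends} at both ends of the staircase, we get $\kappa \le (6n+5)Cs \le 8C\lambda^2$, which is false.

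Now let $S$ consist of at most $k$ of the data. Choose $k$ of the points $a_{k+1},\dots,a_{3k}$ that do not occur in $S$. For $i \in S$, let $\gamma_i$ be $\kappa/k$ times the number of chosen points that precede $u_i$ on the staircase, where the two extra points are treated like $a_0$ and $a_n$. Then $t_i = \gamma_i[u_i]_3$. We verify~\eqref{eq:pairs} for $\xi_i := \gamma_ie_3$, $R=1$ and $\alpha_i=\beta_i=t_i$. If $\gamma_i = \gamma_j$, take $p = \xi_i$. Otherwise, $m \ge 1$ chosen points lie between $u_i$ and $u_j$. Let $c := 1$ if $u_i$ precedes $u_j$, and $c := 2$ if not. Then $y := [u_j-u_i]_c$ lies in $[m/n,1]$, so $|\gamma_i-\gamma_j| \le 4\kappa y$. If $[u_j]_3 \ne 0$, then $y \ge 1/4 \ge s$. Hence $p := \xi_i + ye_c/2 \in [0,1]^d$ satisfies
\begin{align*}
\ell_{ij}(p) - \frac{|p-\xi_i|^2+|p-\xi_j|^2}{2}
&= \frac{y^2}{4} + (\gamma_i-\gamma_j)[u_j]_3 - \frac{(\gamma_i-\gamma_j)^2}{2} \\
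&\ge y^2 \Big( \frac{1}{4} - 4\kappa - 8\kappa^2 \Big) \ge 0.
\end{align*}
Proposition~\ref{prop:pairs} now provides the interpolant.
\smallskip

As a second step, we prove~(ii). Let $\phi: \R \to \R$ be the convex $C^{1,1}$ function with $\phi(0) = \phi'(0) = 0$, with $\phi'' = 1/2$ on the gaps $(l/n-s,l/n)$ for $l=1,\dots,n$, and with $\phi'' = 0$ elsewhere. It is affine on the intervals $J_l := [l/n,(l+1)/n-s]$ for $l=0,\dots,n$. We prescribe the value $\phi(x)$ at $xe_1$ whenever $x$ is an endpoint or the midpoint of some $J_l$. We also prescribe $0$ at $se_2$ and $\phi(1) + \kappa\lambda s$ at $e_1+se_2$. Suppose that $v \in V_C^{\mathrm{cvx}}(\R^d)$ is within $\delta$ of these data. Apply~\eqref{eq:smooth-convex} from the midpoint of $J_le_1$ to both endpoints and add. This shows that the gradients at the two endpoints differ by at most $4\sqrt{C\delta} = 4Cs$. Across a gap, the gradient changes by at most $Cs$. With~\eqref{eq:ends} we get $\kappa\lambda \le (5n+5)Cs \le 7C\lambda^2$, which contradicts $\lambda \le 1/(500C)$.

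Again let $S$ consist of at most $k$ of the data, and write $x_i := [u_i]_1$. Choose $k$ of the intervals $J_{k+1},\dots,J_{3k}$ that contain no $x_i$ with $i \in S$. Let $\gamma_i$ be $\kappa\lambda/k$ times the number of chosen intervals to the left of $x_i$, and set $\xi_i := \phi'(x_i)e_1 + \gamma_ie_2 \in [0,1]^d$. Then $t_i = \phi(x_i) + \gamma_i[u_i]_2$ and
\begin{align*}
\ell_{ij}(\xi_j) = Q + (\gamma_i-\gamma_j)[u_i]_2,
\qquad \text{where} \quad
Q := \int_{x_j}^{x_i} \phi''(x)(x_i-x) \, \mathrm{d}x.
\end{align*}
Since $0 \le \phi'' \le 1/2$, we have $Q \ge (\phi'(x_i)-\phi'(x_j))^2$. Let $m$ be the number of intervals $J_l$ strictly between $x_i$ and $x_j$, and set $y := m/n$. Summing over the gaps gives $Q \ge sm(m+1)/(4n) \ge \lambda^2y^2/4$. Also $|\gamma_i-\gamma_j| \le 4\kappa\lambda y$. If $\gamma_i \ne \gamma_j$ and $[u_i]_2 \ne 0$, then $y \ge 1/4$ and hence $[u_i]_2 = s \le \lambda y$. Altogether,
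\begin{align*}
\ell_{ij}(\xi_j) - \frac{|\xi_i-\xi_j|^2}{2} \ge \lambda^2y^2 \Big( \frac{1}{8} - 4\kappa - 8\kappa^2 \Big) \ge 0,
\end{align*}
and Proposition~\ref{prop:pairs} provides the interpolant.
\end{proof}

Thus, for $K = [0,1]^d$ and $R=1$, the exponent $1/2$ in~\eqref{eq:main} cannot be replaced by a smaller one for the class $V_R(K)$ if $d \ge 3$, nor for $V_R^{\mathrm{cvx}}(K)$ if $d \ge 2$. To conclude, say that a family $(V_R)_{R>0}$ satisfies the \emph{finiteness principle} if there are $k$ and $C$ such that finite data are interpolated by a function in $V_{CR}$ whenever each of their subsets of size at most $k$ is interpolated by a function in $V_R$.

\begin{cor}
Let $1 \le q \le d$. The classes $V_R(\R^d_q)$ satisfy the finiteness principle if and only if $q=1$ or $q=d=2$. The classes $V_R^{\mathrm{cvx}}(\R^d)$ do not satisfy it for any $d \ge 2$.
\end{cor}

\begin{proof}
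The positive statement is Theorem~\ref{thm:bounded} with $\alpha_i = \beta_i = t_i$. For the negative statements, let $k$ and $C \ge 1$ be given and apply Theorem~\ref{thm:lower} with a sufficiently small $\delta$, noting that $[0,1]^d \subset \R^d_q \subset \R^d_2$ for $q \ge 2$.
\end{proof}

\end{document}
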